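# A SHORT PROOF OF FINITE TERMINATION OF DESCENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Deng proved that the proximal point method with non-summable step lengths terminates finitely when the minima are boundedly weak sharp. We derive this theorem from one expansion of a squared norm and the triangle inequality. The proof uses no projection, no nonexpansiveness of the resolvent and no estimate of subgradient norms, and it gives the best possible termination bound. The same lemma also yields Deng's step length estimate and his theorem on the subgradient method.

**Key words:** *finite termination, proximal point method, subgradient method, boundedly weak sharp minima*

**Mathematics Subject Classification:** *90C25, 90C31*

## 1 Introduction

Let $f$ be a proper closed convex function on $\mathbb{R}^n$, and suppose that the problem

$$(\mathcal P)\qquad \text{minimize } f(x) \ \text{ over } x\in\mathbb{R}^n$$

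has a non-empty solution set $S$ and optimal value $f_{min}$. From a starting point $x_1$ and step lengths $\lambda_i>0$, the proximal point method takes $x_{i+1}$ to be the minimizer of $f+\frac{1}{2\lambda_{i+1}}\|\cdot-x_i\|^2$. Equivalently,

$$x_i=x_{i+1}+\lambda_{i+1}x_{i+1}^*,\qquad x_{i+1}^*\in\partial f(x_{i+1}). \tag{1}$$

For step lengths bounded away from zero, Rockafellar [11] proved finite termination when $f$ is polyhedral or has a sharp minimum, and Ferris [7] proved it for weak sharp minima. Deng [6] showed that boundedly weak sharp minima and $\sum\lambda_i=\infty$ suffice. His proof combines three estimates: a lower bound on subgradient norms, a descent inequality for $f$, and a bound on the iterates obtained from nonexpansiveness of the resolvent.

Two other routes are available. The closest to ours goes back to Kort and Bertsekas [9]; see [4, Section 5.1], and [10] for an inexact version. It shows that each step reduces the distance to $S$ by a definite amount. The argument in [4] projects two consecutive iterates onto $S$ and applies the projection theorem and the Cauchy–Schwarz inequality. To reach Deng's theorem one must add a second estimate, which bounds the iterates. The other route combines boundedness and the lower bound on subgradient norms with the tight upper bound of Gu and Yang [8], for which a short proof by a potential function is given in [3].

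Our observation is that the standard inequality which bounds the iterates already proves termination. One retains its term $\|x_i-x_{i+1}\|^2$, estimates that term by the triangle inequality, and takes an infimum over $S$. Both the standard inequality (see, e.g., [1]) and the resulting decrease of the distance are known. What we contribute is the direct passage from the first to the second. The earlier proofs are not long, and the gain is that a single estimate replaces two or three separate ones. Section 2 gives this proof, and Section 3 treats the subgradient method. Theorem 2.1, Corollary 2.1 and Theorem 3.1 below contain the statements with the same numbers in [6].

We write

$$d(x)=\inf_{z\in S}\|x-z\|,\qquad\text{and}\qquad \rho(x)=\frac{f(x)-f_{min}}{d(x)}>0\quad\text{for } x\notin S.$$

The triangle inequality will be used in the form $|d(x)-d(y)|\le\|x-y\|$.

## 2 Proximal Point Method

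Everything rests on the following lemma, which says that moving from $y$ along a subgradient increases the distance to $S$ at a rate of at least $\rho(y)$.

**Lemma 2.1** *Let $x=y+\lambda y^*$, where $y^*\in\partial f(y)$ and $\lambda>0$. Then*

$$\|y-z\|\le\|x-z\|\qquad\text{for all } z\in S, \tag{2}$$

*and, if $y\notin S$,*

$$\lambda\rho(y)\le d(x)-d(y). \tag{3}$$

*Proof.* For $z\in S$, the subgradient inequality reads $\langle y^*,y-z\rangle\ge f(y)-f_{min}$. Expanding the square of $x-z=(y-z)+\lambda y^*$ therefore gives

$$\|x-z\|^2\ge\|y-z\|^2+\|x-y\|^2+2\lambda\,(f(y)-f_{min}). \tag{4}$$

This contains (2). Taking the infimum over $z\in S$ on both sides and using the triangle inequality, we get

$$2\lambda\,(f(y)-f_{min})\le d(x)^2-d(y)^2-\big(d(x)-d(y)\big)^2=2\,d(y)\big(d(x)-d(y)\big).$$

Division by $2d(y)$ gives (3). □

Summing (3) along the iterates bounds the step lengths.

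**Theorem 2.1** *Let $\{x_i\}$ satisfy (1), let $N\ge2$, and assume that none of $x_1,\dots,x_N$ lies in $S$. Put $\tau_N=\min_{2\le i\le N}\rho(x_i)$. Then*

$$\sum_{i=2}^N\lambda_i<\frac{d(x_1)}{\tau_N}\le\frac{f(x_1)-f_{min}}{\tau_N^2}. \tag{5}$$

*Proof.* By (3), $\tau_N\lambda_i\le d(x_{i-1})-d(x_i)$ for $2\le i\le N$. The right sides add up to $d(x_1)-d(x_N)<d(x_1)$, which proves the first inequality.

The second inequality is needed only to recover the form of the bound in [6]. Put $\Delta=d(x_1)-d(x_2)$, so that $\|x_1-x_2\|\ge\Delta\ge\tau_N\lambda_2$. The subgradient inequality at $x_2$ gives

$$f(x_1)-f_{min}\ge f(x_2)-f_{min}+\frac{\|x_1-x_2\|^2}{\lambda_2}\ge\tau_N\,d(x_2)+\tau_N\Delta=\tau_N\,d(x_1).\qquad\square$$

Following Burke and Deng [5], we call $S$ a set of *boundedly weak sharp minima* if to each $r>0$ there corresponds $\alpha_r>0$ with

$$f(x)-f_{min}\ge\alpha_r\,d(x)\qquad\text{whenever } \|x\|\le r. \tag{6}$$

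When one constant $\alpha>0$ serves for every $r$, $S$ is a set of *weak sharp minima* with modulus $\alpha$. The main result of [6] is now immediate.

**Corollary 2.1** *Let $S$ be a set of boundedly weak sharp minima, and let $\{x_i\}$ satisfy (1). Fix $z\in S$ and $r>\|z\|+\|x_1-z\|$. If $N\ge 2$ and*

$$\alpha_r\sum_{i=2}^N\lambda_i\ge d(x_1), \tag{7}$$

*then one of $x_1,\dots,x_N$ lies in $S$. In particular, the method terminates finitely whenever $\sum_i\lambda_i=\infty$.*

*Proof.* By (2), $\|x_i\|\le r$ for all $i$. If none of $x_1,\dots,x_N$ were in $S$, then (6) would give $\tau_N\ge\alpha_r$, and the first inequality in (5) would contradict (7). □

We add three remarks. First, the threshold (7) cannot be lowered. For $f(x)=\alpha|x|$ on $\mathbb{R}$, the iterates satisfy $|x_N|=\max\{0,\ |x_1|-\alpha\sum_{i=2}^N\lambda_i\}$.

Second, the estimate for $\epsilon$-optimal solutions in [6] also follows, with no sharpness assumption. Suppose that $f(x_i)-f_{min}>\epsilon>0$ for all $i\le N$. Since $d(x_i)\le d(x_1)$ by (3), we have $\tau_N\ge\epsilon/d(x_1)$, and so

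$$\sum_{i=2}^N\lambda_i<\frac{d(x_1)^2}{\epsilon}\le\frac{d(x_1)^2\,(f(x_1)-f_{min})}{\epsilon^2}.$$

The last bound is inequality (11) of [6]. Bounds of order $1/\epsilon$ are well known; see [1, Remark 1.6].

Third, the argument from (4) to Corollary 2.1 involves only distances. Let $f$ be a proper lower semicontinuous convex function on a complete CAT(0) space. Bačák [1, proof of Theorem 1.4] shows that (4), with distances in place of norms, holds whenever $z$ minimizes $f$ and $y$ is the proximal point of $x$ with step length $\lambda$. Corollary 2.1 therefore holds in these spaces with the same proof, reading $\|x\|$ as the distance to a fixed base point. On Hadamard manifolds, finite termination was obtained in [2] for weak sharp minima and step lengths lying between two positive constants.

## 3 Subgradient Method

We turn to the explicit iteration

$$x_{i+1}=x_i-t_ix_i^*,\qquad x_i^*\in\partial f(x_i),\quad t_i>0, \tag{8}$$

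which starts at $x_1\in\operatorname{dom}f$ and stops on reaching $S$. A sequence that stops is regarded as convergent. As in [6], the steps are required to satisfy, for a fixed $m\in(0,1]$,

$$f(x_{i+1})\le f(x_i)-m\,t_i\|x_i^*\|^2. \tag{9}$$

If $x_i\notin S$, then (3) with $\lambda=1$ gives $\rho(x_i)\le d(x_i+x_i^*)-d(x_i)\le\|x_i^*\|$, which is the subgradient bound of [6]. Since $\|x_{i+1}-x_i\|=t_i\|x_i^*\|$, condition (9) then yields

$$t_i\,\rho(x_i)^2\le\rho(x_i)\,\|x_{i+1}-x_i\|\le\frac{f(x_i)-f(x_{i+1})}{m}. \tag{10}$$

This is the only estimate we need. Part (a) below is Deng's summation argument. Part (b) replaces the separate analysis of squared distances in [6, Proposition 3.1] by a discrete Gronwall argument applied to (10).

**Proposition 3.1** *Let $\{x_i\}$ be an infinite sequence outside $S$ that satisfies (8) and (9), and put $\tau=\inf_i\rho(x_i)$.*

*(a) If $\tau>0$, then $\{x_i\}$ converges and $\sum_i t_i<\infty$.*

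*(b) If $f(x_i)$ does not tend to $f_{min}$, then $\tau>0$.*

*Proof.* (a) Summation of (10) gives

$$\tau^2\sum_{i=1}^\infty t_i\le\tau\sum_{i=1}^\infty\|x_{i+1}-x_i\|\le\frac{f(x_1)-f_{min}}{m}.$$

Both series are thus finite, and $\{x_i\}$ is a Cauchy sequence.

(b) The values $f(x_i)$ decrease, so $f(x_i)-f_{min}\ge\delta$ for some $\delta>0$ and all $i$. Hence $\rho(x_i)\ge\delta/d(x_i)$, and by (10),

$$d(x_{i+1})\le d(x_i)+\|x_{i+1}-x_i\|\le d(x_i)\left(1+\frac{f(x_i)-f(x_{i+1})}{m\delta}\right).$$

Since $1+s\le e^s$, it follows that $d(x_i)\le D:=d(x_1)\exp\big((f(x_1)-f_{min})/(m\delta)\big)$ for all $i$. Therefore $\tau\ge\delta/D>0$. □

**Theorem 3.1** *Let $\{x_i\}$ be generated by (8), with steps satisfying (9).*

*(a) Let $S$ be a set of weak sharp minima. Then $\{x_i\}$ converges. If the step lengths are chosen so that $\sum_i t_i=\infty$, then $\{x_i\}$ reaches $S$ after finitely many steps.*

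*(b) Let $S$ be a set of boundedly weak sharp minima. Then $f(x_i)\to f_{min}$ or $\{x_i\}$ converges. If $\{x_i\}$ is bounded and the step lengths are chosen so that $\sum_i t_i=\infty$, then $\{x_i\}$ reaches $S$ after finitely many steps.*

*Proof.* We may assume that the sequence never reaches $S$. In case (a), and in case (b) when $\{x_i\}$ is bounded, (6) gives $\tau>0$. By Proposition 3.1(a), the sequence then converges and $\sum_i t_i=\infty$ is impossible. It remains to prove the alternative in (b). If $f(x_i)$ does not tend to $f_{min}$, then $\tau>0$ by Proposition 3.1(b), and so $\{x_i\}$ converges. □

The proof shows that the alternative in (b) holds without any sharpness assumption.
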